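\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round,comma]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\re}{\operatorname{Re}}

\title{A sharp criterion for extremal limits on a hyperplane,\\ with or without asymptotic dependence}
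\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given that its component mean is large, a random vector with exponential-type margins splits in the limit into an exponential variable along the diagonal and an independent profile on the hyperplane $\one^\perp$. This is known for asymptotically dependent vectors in a max-domain of attraction. In this paper we remove both assumptions. Under a bound on the marginal tails alone, we give a necessary and sufficient condition for the limit that involves only the univariate tails of countably many weighted means. A grid of weights suffices exactly when it satisfies a M\"untz condition. As consequences, we characterize all max-domains of attraction by weighted means and obtain Gaussian profiles for asymptotically independent vectors. We also determine all profiles that are compatible with unit exponential margins under power rescaling.
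\end{abstract}

\section{Introduction}

Let $\bX=(X_1,\ldots,X_d)$, $d\ge2$, be a random vector whose marginal tails are asymptotically proportional to $e^{-r}$. Two recent constructions describe its extremal dependence on a linear space.
\begin{enumerate}
\item {\bf Profile random vector}: Suppose that $\bX$ lies in a max-domain of attraction and has asymptotically dependent components. \citet{W2026} proved that, with $\bar X$ the component mean,
\begin{equation}\label{eq:wan}
\bX-r\one\mid\{\bar X>r\}\dto E\one+\bU,\quad r\to\infty.
\end{equation}
The {\it profile random vector} $\bU$ takes values in $\one^\perp$ and is independent of the unit exponential variable $E$.
\item {\bf Directional extremal function}: Let $\bZ$ be the limit of $\bX-r\one$ given $\max(\bX)>r$, and let $\bv$ be a vector of nonnegative weights with sum one. \citet{HRSE2026} showed that
$$
\bZ\mid\{\bv^T\bZ>0\}\overset{d}{=}E\one+\bW^{\bv},
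$$
where the {\it $\bv$-extremal function} $\bW^{\bv}$ lies in $\bv^\perp$, and that a change of $\bv$ amounts to a projection and an exponential tilt. See \citet{HE2026} for the link with compositional data.
\end{enumerate}

Both constructions restrict a multivariate limit whose existence is assumed. They give no necessary condition for \eqref{eq:wan}, and no way to establish it from simpler information. They also yield no profile under asymptotic independence, where the event $\{\one^T\bZ>0\}$ is null.

In this paper we derive the limit from univariate tails. In its simplest form, our main result states that \eqref{eq:wan} holds, with $\pr(\bar X>r)\sim ce^{-r}$ for some $c>0$, {\it if and only if} the limits
$$
\lambda(\bv)=\lim_{r\to\infty}e^r\,\pr(\bv^T\bX>r)
$$
exist, and are not all zero, for the weights $\bv\propto(q_1,\ldots,q_{d-1},1)$ with $q_k\in Q_k$. Here $Q_1,\ldots,Q_{d-1}\subset(0,\infty)$ may be any sets with
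\begin{equation}\label{eq:muntz}
\sum_{q\in Q_k}\min(q,1/q)=\infty,\quad k=1,\ldots,d-1.
\end{equation}
If one of these sums is finite, the equivalence fails. For instance, when $d=2$ it is enough to know the tails of $nX_1+X_2$ for all primes $n$, but not for all squares $n$. The general form, Proposition~\ref{prop:main}, allows any exponential rate for $\bar X$ and an affine rescaling of the hyperplane. It therefore applies to asymptotically independent vectors as well.

We add three further results. First, $\bX$ lies in a max-domain of attraction if and only if $\lambda$ exists on the closed simplex, and asymptotic dependence is then a continuity property of $\lambda$ at the vertices. Second, once asymptotic dependence is dropped, every random vector on $\one^\perp$ occurs in \eqref{eq:wan} for some $\bX$ with unit exponential margins. Third, Gaussian profiles are not confined to the H\"usler--Reiss family. They appear on the scale $\sqrt r$ when the tail of $\bv^T\bX$ depends smoothly on $\bv$. All proofs are in the appendix.

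\subsection*{Notation}

Vectors are set in bold. Products, powers and inequalities of vectors act on each component. We write $\bar x$, $\max(\bx)$ and $\min(\bx)$ for the mean, the largest and the smallest component of $\bx$, and $\bx_I$ for the subvector indexed by $I$. Further, $\one=(1,\ldots,1)$ and $\one^\perp=\{\bx:\bar x=0\}$. The simplex $\Delta=\{\bv\ge\mathbf0:\bv^T\one=1\}$ has vertices $\mathbf e_1,\ldots,\mathbf e_d$ and relative interior $\Delta^\circ$. Expectation is denoted by $\Ex$, while $E$ is always an $\text{Exp}(1)$ variable independent of everything else. Unspecified limits are taken as $r\to\infty$.

\section{Background on multivariate extremes}

We separate the assumption on the margins from the assumption on the dependence.

\begin{definition}
Let $\mathcal M$ be the class of random vectors $\bX$ with $e^r\pr(X_k>r)\to c_k\in(0,\infty)$ for $k=1,\ldots,d$. Let $\mathcal X$ be the class of $\bX\in\mathcal M$ for which
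\begin{equation}\label{eq:mda}
-\log G(\bx):=\lim_{r\to\infty}e^r\,\pr(\bX\not\le\bx+r\one)
\end{equation}
exists for every $\bx\in\R^d$.
\end{definition}

Any vector with continuous margins can be transformed into $\mathcal M$ one component at a time. Membership of $\mathcal X$ is a real restriction. It says that the maximum of $n$ independent copies of $\bX$, minus $\log(n)\one$, converges in law to a distribution $G$ with Gumbel margins; see \citet[Chapter~6]{dHF2006}. We then say that $\bX$ is attracted to $G$. In that case $\bX-r\one$, given $\max(\bX)>r$, converges in law in $[-\infty,\infty)^d$ to a multivariate generalized Pareto vector $\bZ$ \citep{RT2006,RSW2018}.

\begin{definition}
A vector $\bX\in\mathcal X$ is asymptotically dependent if $\bZ\in\R^d$ almost surely.
\end{definition}

The result that we improve is the following. It combines Propositions~3.1, 3.3 and 3.9 and Corollary~3.5 of \citet{W2026}, in the numbering of the arXiv version.

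\begin{proposition}[\citealp{W2026}]\label{prop:wan}
If $\bX\in\mathcal X$ is asymptotically dependent, then \eqref{eq:wan} holds with $\Ex e^{\max(\bU)}<\infty$. Every $\bU\in\one^\perp$ with this moment property arises in this way.
\end{proposition}

The passage from a multivariate limit to exceedances of a homogeneous functional is treated in general by \citet{DR2015}. We need the opposite passage, which is a problem of Cram\'er--Wold type. For regular variation, this problem was studied by \citet{BDM2002}, \citet{HL2006} and \citet{BL2009}. In our setting their results concern linear combinations of the Pareto-scale variables $e^{X_k}$, with coefficients of both signs, and the underlying support theorems use open families of hyperplanes. We use weighted geometric means of the $e^{X_k}$, with positive weights from a set that may be discrete. For probability measures, determination by restricted sets of projections was studied by \citet{BMR1997}.

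It is known that a limit measure, once it exists, is identified by a Laplace transform on the simplex; see \citet{KSH2009} and \citet{MSS2014}. The difficulty here is existence, because subsequential limits of the tail of $\bX$ need not be homogeneous.

\section{Diagonal peak-over-threshold and weighted means}

\subsection{The limit theorem}

Under asymptotic independence, $\bar X$ may have a lighter tail than the margins, and the projection of $\bX$ onto $\one^\perp$ may drift and spread as the threshold grows. We allow for both, in the spirit of the conditional limits of \citet{HR2007}.

\begin{definition}\label{def:norm}
A normalization of rate $\alpha>0$ consists of a positive function $h$ and invertible affine maps $A_r:\one^\perp\to\one^\perp$, defined for large $r$, such that
\begin{equation}\label{eq:norm}
h(r+t)/h(r)\to e^{-\alpha t},\qquad A_{r+t}A_r^{-1}\to\mathrm{id},\qquad t\in\R.
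\end{equation}
Put $\bX^{(r)}=\bar X\one+A_r(\bX-\bar X\one)$. The normalization is admissible for $\bX$ if
$$
\pr(X_k^{(r)}>r)=O\{h(r)\},\quad k=1,\ldots,d.
$$
\end{definition}

The {\it standard normalization} is $h(r)=e^{-r}$ and $A_r=\mathrm{id}$. It has $\bX^{(r)}=\bX$ and is admissible for every $\bX\in\mathcal M$.

\begin{definition}
The grid generated by nonempty sets $Q_1,\ldots,Q_{d-1}\subset(0,\infty)$ is
$$
V=\left\{\frac{(q_1,\ldots,q_{d-1},1)}{q_1+\cdots+q_{d-1}+1}:q_k\in Q_k\right\}\subset\Delta^\circ.
$$
It is a M\"untz grid if \eqref{eq:muntz} holds.
\end{definition}

Every nonempty open subset of $\Delta^\circ$ contains a countable M\"untz grid. The choice $Q_k=\{1,2,\ldots\}$ gives one with no accumulation point in $\Delta^\circ$. For $d=2$, every nonempty subset of $\Delta^\circ$ is a grid. The next two propositions form our main result.

\begin{proposition}\label{prop:main}
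Let $\bX$ be any random vector in $\R^d$, let $(h,A_r)$ be an admissible normalization of rate $\alpha$, and let $V$ be a M\"untz grid. The following are equivalent.
\begin{enumerate}
\item[(a)] The limit $\lambda(\bv)=\lim\pr(\bv^T\bX^{(r)}>r)/h(r)$ exists for every $\bv\in V$ and is positive for some $\bv\in V$.
\item[(b)] The ratio $\pr(\bar X>r)/h(r)$ tends to some $c>0$, and $\bX^{(r)}-r\one\mid\{\bar X>r\}$ converges in distribution in $\R^d$.
\end{enumerate}
When they hold,
\begin{equation}\label{eq:limit}
\bX^{(r)}-r\one\mid\{\bar X>r\}\dto\alpha^{-1}E\one+\bU,
\end{equation}
where $\bU\in\one^\perp$ and $\Ex e^{\alpha\max(\bU)}<\infty$. The limit in (a) then exists on all of $\Delta^\circ$ and equals
\begin{equation}\label{eq:laplace}
\lambda(\bv)=c\,\Ex e^{\alpha\bv^T\bU}.
\end{equation}
Among pairs $(c,\bU)$ with this moment property, the values of \eqref{eq:laplace} on $V$ determine $c$ and the law of $\bU$.
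\end{proposition}

\begin{proposition}\label{prop:sharp}
Let $V$ be a grid that violates \eqref{eq:muntz}. There is an $\bX\in\mathcal M$ with $\bar X\sim\text{Exp}(1)$ such that $e^r\pr(\bv^T\bX>r)$ has a positive limit for every $\bv\in V\cup(\Delta\setminus\Delta^\circ)$, while $\bX-r\one\mid\{\bar X>r\}$ does not converge in distribution.
\end{proposition}

Thus a grid can be used in Proposition~\ref{prop:main} if and only if it is a M\"untz grid. For $d=2$ this settles the question for all subsets of $\Delta^\circ$. Condition \eqref{eq:muntz} is the one in the full M\"untz theorem for $C[0,1]$ \citep{BE1996}. We keep the name profile random vector for $\bU$ in \eqref{eq:limit}.

If the tails are known for all weights near the centre of the simplex, no assumption on the margins is needed.

\begin{corollary}\label{cor:local}
Let $\bX$ be any random vector for which $h(r)=\pr(\bar X>r)$ satisfies the first relation in \eqref{eq:norm}. Suppose that $\pr(\bv^T\bX>r)/h(r)$ has a finite limit for every $\bv$ in a neighbourhood of $\one/d$ in $\Delta$. Then, for some $\bU\in\one^\perp$,
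$$
\bX-r\one\mid\{\bar X>r\}\dto\alpha^{-1}E\one+\bU,
$$
and $\pr(\bX>r\one+\bx)/h(r)\to\Ex e^{\alpha\min(\bU-\bx)}$ for all $\bx\ge\mathbf0$.
\end{corollary}

For $\bX\in\mathcal M$ and $\alpha>1$, the last statement is hidden regular variation of the joint tail. The corollary therefore gives a sufficient condition for the behaviour anticipated in Remark~3.2 of \citet{W2026}. Section~\ref{sec:gauss} shows that in other cases the hyperplane must be rescaled.

\subsection{Profile random vectors and domains of attraction}

Applying Proposition~\ref{prop:main} to subvectors describes the whole class $\mathcal X$. We identify the face of $\Delta$ spanned by $\{\mathbf e_k:k\in I\}$ with the simplex of weights for $\bX_I$.

\begin{proposition}\label{prop:mda}
Let $\bX\in\mathcal M$ and use the standard normalization.
\begin{enumerate}
\item[(i)] We have $\bX\in\mathcal X$ if and only if $\lambda(\bv)=\lim e^r\pr(\bv^T\bX>r)$ exists for every $\bv\in\Delta$. It suffices that the limit exists on one M\"untz grid in each face with $|I|\ge2$, including $\Delta$ itself. In that case
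\begin{equation}\label{eq:G}
-\log G(\bx)=\sum_{\emptyset\ne I\subset\{1,\ldots,d\}}(-1)^{|I|+1}c_I\,\Ex e^{\min(\bU^I-\bx_I)}.
\end{equation}
Here $c_I$ is the value of $\lambda$ at the centre of the face, and $\bU^I$ is the profile of $\bX_I$, taken to be zero if $c_I=0$ or $|I|=1$.
\item[(ii)] The vector $\bX$ belongs to $\mathcal X$ and is asymptotically dependent if and only if condition (a) holds and $c\,\Ex e^{U_k}=c_k$ for all $k$. In that case $-\log G(\bx)=c\,\Ex e^{\max(\bU-\bx)}$.
\end{enumerate}
\end{proposition}

By \eqref{eq:laplace}, the equalities in (ii) say that $\lambda(\bv)\to\lambda(\mathbf e_k)$ as $\bv\to\mathbf e_k$ within $\Delta^\circ$. The hypothesis of Proposition~\ref{prop:wan} is therefore equivalent to (a) together with $d$ continuity conditions, none of which is needed for \eqref{eq:wan}.

\begin{remark}
For $d\ge3$, condition (a) does not imply $\bX\in\mathcal X$, even with the standard normalization. Take an equal mixture of $E\one$ and $(X_1',X_2',0,\ldots,0)$, where $(X_1',X_2')$ comes from Proposition~\ref{prop:sharp}. Then $\lambda=1/2$ on $\Delta^\circ$, but the first two components have no profile.
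\end{remark}

\subsection{The class of profile random vectors}

We next determine which limits are compatible with exactly exponential margins.

\begin{proposition}\label{prop:range}
Let $\alpha>0$ and $0\le\beta\le1$, and let $\bU$ be a random vector in $\one^\perp$. There is a vector $\bX$ with $\text{Exp}(1)$ margins such that
\begin{equation}\label{eq:range}
\left(\bar X-r,\ \frac{\bX-\bar X\one}{r^\beta}\right)\ \Big|\ \{\bar X>r\}\dto(\alpha^{-1}E,\bU)
\end{equation}
if and only if $1\le\alpha\le d$ and, when $\beta=1$, also $-\one\le\bU\le(\alpha-1)\one$ almost surely.
\end{proposition}

Taking $\alpha=1$ and $\beta=0$ shows that every random vector on $\one^\perp$ occurs in \eqref{eq:wan}. The enlarged class of profiles is thus closed under sums and under all linear maps of $\one^\perp$, including principal component projections. This is not true of the class in Proposition~\ref{prop:wan}, which contains $(E,-E)/2$ but not $(E,-E)$. Profiles without exponential moments lie outside the scope of Proposition~\ref{prop:main}, since admissibility forces such a moment.

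\section{Gaussian profile random vectors}\label{sec:gauss}

Let $\bW$ be a Gaussian vector with $\Ex e^{W_k}=1$ and variogram $\Gamma_{jk}=\mathrm{var}(W_j-W_k)$, possibly degenerate. The H\"usler--Reiss distribution is given by $-\log G_\Gamma(\bx)=\Ex e^{\max(\bW-\bx)}$. It depends on $\bW$ only through $\Gamma$ \citep{HR1989,KSH2009}. \citet{W2026} showed that its profile is Gaussian, and \citet[Lemma~4.1]{HRSE2026} computed its half-space masses, which form the right side of \eqref{eq:hr} below. We show that these masses alone characterize the domain of attraction.

\begin{corollary}\label{cor:hr}
Let $\bX\in\mathcal M$ with $c_1=\cdots=c_d=1$, and let $V$ be a M\"untz grid. Then $\bX$ is attracted to $G_\Gamma$ if and only if
\begin{equation}\label{eq:hr}
e^r\,\pr(\bv^T\bX>r)\to\exp(-\bv^T\Gamma\bv/4),\quad\bv\in V.
\end{equation}
\end{corollary}

Under asymptotic independence, the decay rate of a weighted mean typically varies with the weights. Smooth variation forces a Gaussian profile.

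\begin{proposition}\label{prop:gauss}
Suppose that, for some $C>0$ and $a\in\R$,
\begin{equation}\label{eq:smooth}
\pr(\bar X+\bw^T\bX>x)\sim Cx^ae^{-x/\gamma(\bw)}
\end{equation}
as $x\to\infty$ and $\bw\to\mathbf0$ in $\one^\perp$ jointly. Suppose also that
$$
\gamma(\bw)=\gamma_0+\bg^T\bw+\tfrac12\bw^TH\bw+o(\|\bw\|^2),
$$
where $\gamma_0>0$, $\bg\in\one^\perp$, and $H$ is symmetric with $H\one=\mathbf0$. Then $H$ is positive semidefinite and
\begin{equation}\label{eq:gauss}
\left(\bar X-r,\ \frac{\bX-\bar X\one-r\bg/\gamma_0}{\sqrt r}\right)\ \Big|\ \{\bar X>r\}\dto(\gamma_0E,\bU),\qquad\bU\sim N(\mathbf0,H).
\end{equation}
\end{proposition}

Limits of this Gauss--exponential form were obtained by \citet{BE2007} from shape conditions on a joint density. Proposition~\ref{prop:gauss} requires no density. Its mechanism resembles that of the quasi-powers theorem of \citet{H1998}. We apply it to the multivariate exponential law of \citet{KP1951}, whose weighted means are much simpler than its density.

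\begin{corollary}\label{cor:kp}
Let $\Sigma$ be a positive definite correlation matrix with eigenvalues $\rho_1>\rho_2\ge\cdots\ge\rho_d$ and orthonormal eigenvectors $\bxi_1,\ldots,\bxi_d$. Let $\bX=(\mathbf N_1^2+\mathbf N_2^2)/2$, where $\mathbf N_1,\mathbf N_2$ are independent $N(\mathbf0,\Sigma)$ vectors. Then $\bX$ has $\text{Exp}(1)$ margins, and $\pr(X_j>r,X_k>r)=o(e^{-r})$ for $j\ne k$. Moreover, \eqref{eq:gauss} holds with
$$
\gamma_0=\frac{\rho_1}{d},\qquad\frac{\bg}{\gamma_0}=d\bxi_1^2-\one,\qquad H=2d\sum_{j=2}^d\frac{\rho_1\rho_j}{\rho_1-\rho_j}(\bxi_1\bxi_j)(\bxi_1\bxi_j)^T.
$$
\end{corollary}

All these vectors have the same limit $G$ as independent variables, whereas the limit on the hyperplane varies with $\Sigma$. For $d=2$ and correlation $\rho\in(0,1)$, we get $\mathrm{var}(U_1)=(1-\rho^2)/(2\rho)>0$. The projection onto $\one^\perp$ then has no limit without rescaling.

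\appendix

\section{Proofs}

We begin with two uniqueness lemmas and a compactness lemma. Combining compactness with uniqueness is the usual route to Cram\'er--Wold theorems, as in \citet{BDM2002} and \citet{BL2009}. The use of Blaschke products in M\"untz problems is classical \citep[Chapter~15]{R1987}. The additional difficulty in Lemma~\ref{lem:plane} is that the Fourier transform along the diagonal exists only as a distribution, while the zeros of the Blaschke product move with the frequency.

Let $\mathcal N_d$ be the class of Borel measures $\nu$ on $\R^d$ such that $\nu\{\max(\bx)>t\}\le Ke^{-t}$ for some $K$ and all $t\in\R$. These measures may have infinite mass.

\begin{lemma}\label{lem:plane}
Let $P\subset(0,1)$ satisfy $\sum_{p\in P}p(1-p)=\infty$. If $\nu_1,\nu_2\in\mathcal N_2$ agree on $\{px_1+(1-p)x_2>t\}$ for all $p\in P$ and $t\in\R$, then $\nu_1=\nu_2$.
\end{lemma}

\begin{proof}
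After exchanging the coordinates if necessary and discarding part of $P$, we may assume that $P\subset(0,1/2]$ and $\sum_{p\in P}p=\infty$. Put $s=x_2$ and $u=x_1-x_2$, so that $px_1+(1-p)x_2=s+pu$ and $\max(\bx)=s+u_+$. Write $\nu=\nu_1-\nu_2$ and $\nu^*=\nu_1+\nu_2$. Let $S$ be the strip $0\le\re z\le3/4$. For $\psi\in C_c^\infty(\R)$, put $\hat\psi(s)=\int\psi(\tau)e^{i\tau s}d\tau$.

{\it Step 1: integrability.} For integers $n$ and $j\ge0$, the set $\{n<s\le n+1,\ j\le u_+<j+1\}$ has $\nu^*$-mass at most $Ce^{-n-j}$. On this set, $|e^{s+zu}|\le e^{n+1+3(j+1)/4}$ for all $z\in S$. Since $(1+s^2)|\hat\psi(s)|\le\|\psi\|_1+\|\psi''\|_1$, summation over $j$ and $n$ gives
\begin{equation}\label{eq:bound}
\int|\hat\psi(s)e^{s+zu}|\,d\nu^*\le C(\|\psi\|_1+\|\psi''\|_1),\quad z\in S.
\end{equation}
For $p\in P$, the images of $\nu_1$ and $\nu_2$ under $y=s+pu$ coincide, and they give $(t,\infty)$ mass at most $Ce^{-t}$. The function $e^y\hat\psi(y)$ is integrable for them. Hence
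\begin{equation}\label{eq:null}
\int\hat\psi(s+pu)e^{s+pu}\,d\nu=0,\quad p\in P.
\end{equation}

{\it Step 2: a Blaschke product.} Fix $\varphi\in C_c^\infty(\R)$ and $z_0$ with $\re z_0=2/3$. Below, $\tau$ ranges over a bounded interval containing the support of $\varphi$. The positive constants $C$ and $\delta$ depend only on $\varphi$, $z_0$ and $\nu^*$. Let $\kappa=2\pi/3$, and for $p\in P$ and $z\in S$ put
$$
\zeta=\kappa(z+p-i\tau p),\qquad b_p(\tau,z)=\frac{\sin(\zeta-2\kappa p)}{\sin\zeta}=\cos(2\kappa p)-\sin(2\kappa p)\cot\zeta.
$$
We have $\kappa p\le\re\zeta\le5\pi/6$, so $b_p$ is holomorphic in $z$ near $S$. Its only zero in $S$ is the simple zero $a_p=(1+i\tau)p$. From $|\sin(x+iy)|^2=\sin^2x+\sinh^2y$ we obtain
$$
1-|b_p(\tau,z)|^2=\frac{\sin(2\kappa\re z)\sin(2\kappa p)}{|\sin\zeta|^2}.
$$
Thus $|b_p|\le1$ on $S$, $|b_p|=1$ on $\partial S$, and $|b_p|\to1$ as $|\operatorname{Im}z|\to\infty$. At $z=z_0$ the right side is at least $p/C$, so $|b_p(\tau,z_0)|\le e^{-\delta p}$.

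The range of $\re\zeta$ gives $|\sin\zeta|\ge|\zeta|/C$. Also $p\le|\zeta|/\kappa$ and $|z|\le|\zeta|/\kappa+(1+|\tau|)p$. Hence $|\sin\zeta|\ge\max(p,|z|)/C$. Using $\partial_\tau\zeta=-i\kappa p$ and $|\cot\zeta|\le1+1/|\sin\zeta|$, we find
$$
|\partial_\tau b_p|\le\frac{Cp^2}{|\sin\zeta|^2}\le\frac{Cp}{|z|},\qquad
|\partial_\tau^2b_p|\le\frac{Cp^3}{|\sin\zeta|^2}\left(1+\frac1{|\sin\zeta|}\right)\le\frac{Cp}{|z|}.
$$
Let $F\subset P$ be finite with $L=\sum_{p\in F}p\ge1$, and put $B=\prod_{p\in F}b_p$. In a derivative of $B$ of order at most two, each term leaves all but at most two factors undifferentiated. Therefore, for $j=0,1,2$ and $z\in S$,
\begin{equation}\label{eq:B}
|z|^2|\partial_\tau^jB(\tau,z)|\le CL^2(1+|z|)^2,\qquad|\partial_\tau^jB(\tau,z_0)|\le CL^2e^{-\delta L}.
\end{equation}

{\it Step 3: interpolation.} Let $g(z)=z^2e^{z^2}$, which decays rapidly as $|\operatorname{Im}z|\to\infty$ in $S$. For real $u$, the residue theorem gives
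$$
g(z_0)e^{z_0u}+\sum_{p\in F}k_p(\tau)e^{(1+i\tau)pu}=\frac1{2\pi i}\int_{\partial S}\frac{B(\tau,z_0)}{B(\tau,z)}\,\frac{g(z)e^{zu}}{z-z_0}\,dz,
$$
where
$$
k_p(\tau)=\frac{B(\tau,z_0)g(a_p)}{(a_p-z_0)\,\partial_zB(\tau,a_p)}.
$$
The points $z_0$ and $a_p$, $p\in F$, have distinct real parts, so each $k_p$ is smooth. On $\partial S$ we have $1/B=\overline B$. Put $\psi_z(\tau)=\varphi(\tau)B(\tau,z_0)\overline{B(\tau,z)}$. Multiplying by $\varphi(\tau)e^{(1+i\tau)s}$ and integrating over $\tau$ yields
$$
g(z_0)\hat\varphi(s)e^{s+z_0u}+\sum_{p\in F}\widehat{\varphi k_p}(s+pu)e^{s+pu}=\frac1{2\pi i}\int_{\partial S}\hat\psi_z(s)e^{s+zu}\frac{g(z)}{z-z_0}\,dz.
$$
By \eqref{eq:B},
$$
|z|^2(\|\psi_z\|_1+\|\psi_z''\|_1)\le CL^4e^{-\delta L}(1+|z|)^2.
$$
Now integrate the last identity with respect to $\nu$. The sum vanishes by \eqref{eq:null}. On the right we use \eqref{eq:bound} and $|z-z_0|\ge1/12$. This gives
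$$
\left|g(z_0)\int\hat\varphi(s)e^{s+z_0u}\,d\nu\right|\le CL^4e^{-\delta L}\int_{\partial S}(1+|z|)^2|e^{z^2}|\,|dz|.
$$
The constants do not depend on $F$, and $L$ can be made arbitrarily large. So the integral on the left is zero.

The imaginary part of $z_0$ was arbitrary, and translating $\varphi$ by $\xi$ multiplies $\hat\varphi(s)$ by $e^{i\xi s}$. Hence the finite complex measures $\hat\varphi(s)e^{s+2u/3}\nu_1$ and $\hat\varphi(s)e^{s+2u/3}\nu_2$ have the same Fourier transform and are equal. As $\hat\varphi$ can be chosen without zeros on any given compact interval, $\nu_1=\nu_2$.
\end{proof}

\begin{lemma}\label{lem:unique}
Let $V$ be a M\"untz grid. If $\nu_1,\nu_2\in\mathcal N_d$ agree on $\{\bv^T\bx>t\}$ for all $\bv\in V$ and $t\in\R$, then $\nu_1=\nu_2$.
\end{lemma}

\begin{proof}
We use induction on $d$. The case $d=1$, with $V=\{1\}$, is trivial. Write $\bx=(x_1,\bx')$. Fix $q_k\in Q_k$ for $2\le k\le d-1$, and put $\sigma=q_2+\cdots+q_{d-1}+1$ and $\bv'=(q_2,\ldots,q_{d-1},1)/\sigma$. For $q\in Q_1$ and $p=q/(q+\sigma)$, the vector $(p,(1-p)\bv')$ lies in $V$, and
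$$
p(1-p)\ge\sigma(1+\sigma)^{-2}\min(q,1/q).
$$
The images of $\nu_1$ and $\nu_2$ under $\bx\mapsto(x_1,\bv'^T\bx')$ lie in $\mathcal N_2$. By Lemma~\ref{lem:plane} they coincide.

Consequently, for each $t_1\in\R$, the two finite measures $\nu_j\{x_1>t_1,\ \bx'\in\cdot\}$ belong to $\mathcal N_{d-1}$ and satisfy the hypothesis for the grid generated by $Q_2,\ldots,Q_{d-1}$. They are equal by induction. Since $t_1$ is arbitrary, $\nu_1=\nu_2$.
\end{proof}

Given an admissible normalization, define
$$
\mu_r=\pr(\bX^{(r)}-r\one\in\cdot)/h(r),\qquad K=\limsup\mu_r\{\max(\bx)>0\}<\infty.
$$
Vague convergence refers to continuous test functions with compact support in $\R^d$.

\begin{lemma}\label{lem:compact}
Every sequence of thresholds tending to infinity has a subsequence along which $\mu_r$ converges vaguely. If $r_n\to\infty$ and $\mu_{r_n}\to\mu$ vaguely, then the following hold.
\begin{enumerate}
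\item[(i)] For all $t\in\R$, $\mu\{\max(\bx)>t\}\le Ke^{-\alpha t}$.
\item[(ii)] For all $t\in\R$, $\mu_{r_n+t}\to\mu^t:=e^{\alpha t}\mu(\cdot+t\one)$ vaguely.
\item[(iii)] If $D$ is a Borel set with $\mu(\partial D)=0$, and $D\subset\{\bv^T\bx\ge-a\}$ for some $\bv\in\Delta^\circ$ and $a\ge0$, then $\mu_{r_n}(D)\to\mu(D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T_{r,t}\bx=\bar x\one+A_{r+t}A_r^{-1}(\bx-\bar x\one)$. Then
$$
\bX^{(r+t)}-(r+t)\one=T_{r,t}(\bX^{(r)}-r\one)-t\one.
$$
For fixed $t$, \eqref{eq:norm} gives $\|T_{r,t}\bx-\bx\|\le\epsilon_r(1+\|\bx\|)$ with $\epsilon_r\to0$, and
\begin{equation}\label{eq:dom}
\limsup\mu_r\{\max(T_{r,t}\bx)>t\}=\limsup\frac{h(r+t)}{h(r)}\mu_{r+t}\{\max(\bx)>0\}\le Ke^{-\alpha t}.
\end{equation}
A compact subset of $\{\max(\bx)>t\}$ lies in $\{\max(T_{r,t}\bx)>t\}$ for large $r$, and every compact set is of this kind for some $t$. This proves relative compactness and (i).

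For a test function $f$,
$$
\int f\,d\mu_{r+t}=\frac{h(r)}{h(r+t)}\int f(T_{r,t}\bx-t\one)\,\mu_r(d\bx).
$$
The integrands converge uniformly to $f(\bx-t\one)$, and for large $r$ they vanish outside a fixed compact set. This proves (ii).

For (iii), take $M\ge\max(a,1)$ with $\mu\{\max(\bx)=M\}=0$. On $D$ we have $v_kx_k\ge-a-\max(\bx)_+$ for every $k$. So $D\cap\{\max(\bx)\le M\}$ is a bounded continuity set of $\mu$, and its masses converge. On $D\cap\{\max(\bx)>M\}$ we have $\|\bx\|_\infty\le2\max(\bx)/\min(\bv)$. For large $r$, this set is therefore contained in $\{\max(T_{r,M/2}\bx)>M/2\}$. By \eqref{eq:dom}, the upper limit of its mass is at most $Ke^{-\alpha M/2}$. Now let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
For $c\ge0$ and a random vector $\bU\in\one^\perp$, define
$$
\mu_{c,\bU}=c\int_\R\pr(s\one+\bU\in\cdot)\,\alpha e^{-\alpha s}ds.
$$
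If $\ell$ is continuous and $\ell(\bx+s\one)=\ell(\bx)+s$, then
\begin{equation}\label{eq:ell}
\mu_{c,\bU}\{\ell>t\}=ce^{-\alpha t}\,\Ex e^{\alpha\ell(\bU)},\qquad\mu_{c,\bU}\{\ell=t\}=0.
\end{equation}
We show that each of (a) and (b) is equivalent to vague convergence of $\mu_r$ to a nonzero measure.

{\it Step 1.} Suppose that $\mu_r\to\mu$ vaguely. By Lemma~\ref{lem:compact}(ii), $\mu=\mu^t$ for all $t$. Thus, for Borel sets $D\subset\one^\perp$,
$$
\mu\{\bar x>t,\ \bx-\bar x\one\in D\}=e^{-\alpha t}\mu\{\bar x>0,\ \bx-\bar x\one\in D\}.
$$
So $\mu=\mu_{c,\bU}$ for some $\bU$, with $c=\mu\{\bar x>0\}\le K$. By \eqref{eq:ell} and Lemma~\ref{lem:compact}(i), $c\,\Ex e^{\alpha\max(\bU)}\le K$. By \eqref{eq:ell} and Lemma~\ref{lem:compact}(iii), \eqref{eq:laplace} holds on $\Delta^\circ$, and the restriction of $\mu_r$ to $\{\bar x>0\}$ converges weakly to that of $\mu$. If $\mu\ne0$, then $c>0$, and (a), (b) and \eqref{eq:limit} follow.

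{\it Step 2.} Suppose that $\lambda(\bv)$ exists for every $\bv\in V$, and let $\mu_{r_n}\to\mu$ vaguely. Fix $\bv\in V$. For all but countably many $t$ we have $\mu\{\bv^T\bx=t\}=0$. For such $t$, Lemma~\ref{lem:compact}(iii), applied along $r_n+t$, gives
$$
\lambda(\bv)=\mu^t\{\bv^T\bx>0\}=e^{\alpha t}\mu\{\bv^T\bx>t\}.
$$
By right continuity this holds for all $t$. So any two subsequential limits agree on all half-spaces $\{\bv^T\bx>t\}$ with $\bv\in V$. Their images under $\bx\mapsto\alpha\bx$ lie in $\mathcal N_d$, and Lemma~\ref{lem:unique} shows that they are equal. Hence $\mu_r$ converges vaguely. The limit is nonzero if some $\lambda(\bv)$ is positive.

{\it Step 3.} Suppose that (b) holds. Then any two subsequential limits $\mu$ and $\tilde\mu$ agree on the open set $\{\bar x>0\}$. The same is true of $\mu^t$ and $\tilde\mu^t$, which are also subsequential limits. Hence $\mu$ and $\tilde\mu$ agree on $\{\bar x>t\}$ for every $t$, and $\mu_r$ converges vaguely. By Step~1, the limit gives $\{\bar x>0\}$ the mass $\lim\pr(\bar X>r)/h(r)>0$.

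The last assertion follows from \eqref{eq:ell} and Lemma~\ref{lem:unique}, applied to the images of two measures $\mu_{c,\bU}$ under $\bx\mapsto\alpha\bx$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We construct a signed density that the weights in $V$ do not detect, and modulate it slowly along the diagonal. The device of slow modulation comes from the counterexamples of \citet{HL2006} and \citet{BL2009}.

After relabelling, the sum in \eqref{eq:muntz} is finite for $k=1$. Then $Q_1$ is countable, and we may enlarge it so that $1\in Q_1$. We work on the tube of points $\bz=\bv+i\by$ with $\bv\in\Delta^\circ$ and $\by\in\one^\perp$. For $q\in Q_1$, put $\epsilon_q=\min(q,1/q)$ and
$$
\ell_q(\bz)=\begin{cases}z_1-qz_d,&q\le1,\\ z_d-z_1/q,&q>1,\end{cases}\qquad
b_q=\frac{\ell_q}{\ell_q+2\epsilon_q}=1-\frac{2\epsilon_q}{\ell_q+2\epsilon_q}.
$$
Since $\re\ell_q\ge\min(v_1,v_d)-\epsilon_q$, we have $|b_q|\le1$ and $|\ell_q+2\epsilon_q|\ge\epsilon_q+\min(v_1,v_d)$. As $\sum\epsilon_q<\infty$, the product in
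$$
\Phi(\bz)=(z_1\cdots z_d)^{2d}\,e^{\bz^T\bz}\prod_{q\in Q_1}b_q(\bz)
$$
converges locally uniformly, and $\Phi$ is holomorphic on the tube. At a real point, $\Phi(\bv)=0$ exactly when $v_1/v_d\in Q_1$. In particular, $\Phi$ vanishes on $V$ and at $\one/d$, but not identically.

Let $m=\min(|z_1|,|z_d|)$ and $\omega=(3+\|\bz\|)/m\ge1$. We have
$$
m\le|\ell_q+2\epsilon_q|+\epsilon_q(2+\|\bz\|)\le(3+\|\bz\|)\,|\ell_q+2\epsilon_q|.
$$
So a $\by$-derivative of $b_q$ of order $1\le j\le d$ is bounded by $C\epsilon_q\omega^{j+1}\le C\epsilon_q\omega^{2j}$. By the product rule, a derivative of $\prod b_q$ of order $j\le d$ is bounded by $C\omega^{2j}$. A derivative of $(z_1\cdots z_d)^{2d}$ of order $l\le d$ is bounded by $m^{2d-l}$ times a polynomial in $\|\bz\|$. If $j+l\le d$, then $2d-l-2j\ge0$, so no negative power of $m$ remains. Finally, $|e^{\bz^T\bz}|\le e^{1-\|\by\|^2}$. Hence all $\by$-derivatives of $\Phi$ of order at most $d$ are bounded by $Ce^{-\|\by\|^2/2}$, uniformly in $\bv\in\Delta^\circ$.

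For $\bu\in\one^\perp$, define
$$
f(\bu)=(2\pi)^{1-d}\int_{\one^\perp}\Phi(\bv+i\by)e^{-(\bv+i\by)^T\bu}\,d\by.
$$
By Cauchy's theorem, $f$ does not depend on $\bv\in\Delta^\circ$. It is real, because $\Phi$ commutes with complex conjugation. Integration by parts gives $e^{\bv^T\bu}|f(\bu)|\le C(1+\|\bu\|)^{-d}$ uniformly in $\bv$. Taking the supremum over $\bv$ shows that $e^{\max(\bu)}|f(\bu)|$ is integrable over the $(d-1)$-dimensional space $\one^\perp$.

By Fourier inversion, $J(\bv):=\int e^{\bv^T\bu}f(\bu)d\bu$ equals $\Phi(\bv)$ on $\Delta^\circ$, so $f\ne0$. The function $J$ is continuous on $\Delta$ by dominated convergence. It therefore vanishes on $\Delta\setminus\Delta^\circ$, as well as on $V$ and at $\one/d$. The last fact says that $\int f=0$. Rescale $f$ so that $\int|f|=1$.

Let $\theta(s)=\sin\log(1+s)$, and let $(R,\bW)$ have the probability density
$$
e^{-s}\{|f(\bu)|+\theta(s)f(\bu)\},\quad s>0,\ \bu\in\one^\perp.
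$$
Put $\bX=R\one+\bW$. Then $\bar X=R\sim\text{Exp}(1)$. Since $\theta(r+t)-\theta(r)\to0$ for each $t$, dominated convergence gives, for every $\bv\in\Delta$,
\begin{align*}
e^r\pr(\bv^T\bX>r)&=\int\int_{t>\max(-r,-\bv^T\bu)}e^{-t}\{|f(\bu)|+\theta(r+t)f(\bu)\}\,dt\,d\bu\\
&=\int e^{\bv^T\bu}|f(\bu)|\,d\bu+\theta(r)J(\bv)+o(1).
\end{align*}
This has a finite positive limit whenever $J(\bv)=0$. The vertices are included, so $\bX\in\mathcal M$. Given $\bar X>r$, however, $\bW$ has density $|f|+\{\theta(r)+o(1)\}f$. This approaches $2f_+$ along one sequence of thresholds and $2f_-$ along another.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
Take $A_r\bu=\epsilon\bu$, so that $\bv^T\bX^{(r)}=\{(1-\epsilon)\one/d+\epsilon\bv\}^T\bX$. For small $\epsilon>0$, these weights lie in the given neighbourhood for all $\bv\in\Delta$. The vertices give admissibility, and (a) holds with $V=\Delta^\circ$. Apply Proposition~\ref{prop:main} and divide the profile by $\epsilon$. For $\bx\ge\mathbf0$, the event $\{\bX>r\one+\bx\}$ implies $\bar X>r$. Its conditional probability tends to $\pr\{E>\alpha\max(\bx-\bU)\}$. This is the stated limit, because $\max(\bx-\bU)\ge\bar x\ge0$.
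\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mda}]
Steps 1 and 2 below refer to the proof of Proposition~\ref{prop:main}. Both allow a zero limit.

(i) Let $\bX\in\mathcal X$. By \eqref{eq:mda}, the $\mu_r$-mass of every bounded rectangle $(\bx,\by]$ converges to the corresponding $d$-fold difference of $\log G$. Two subsequential limits thus agree on all rectangles that are continuity sets of both, so they coincide. Hence $\mu_r$ converges vaguely to a measure determined by $G$. By Step~1, $\lambda$ exists on $\Delta^\circ$. Subvectors of $\bX$ also lie in a max-domain of attraction, so $\lambda$ exists on every face.

Conversely, suppose that $\lambda$ exists on a M\"untz grid in each face. By Steps~2 and~1, the measures associated with $\bX_I$ converge vaguely to $\mu_{c_I,\bU^I}$. Lemma~\ref{lem:compact}(iii) and \eqref{eq:ell}, with $\ell(\by)=\min(\by-\bx_I)$, give
$$
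e^r\pr(\bX_I>\bx_I+r\one)\to c_I\,\Ex e^{\min(\bU^I-\bx_I)}.
$$
For $|I|=1$ this holds because $\bX\in\mathcal M$. Inclusion--exclusion now yields \eqref{eq:mda} and \eqref{eq:G}.

(ii) On either side of the equivalence, $\mu_r$ converges vaguely to some $\mu=\mu_{c,\bU}$. Under asymptotic dependence, the restrictions of $\mu_r$ to $\{\max(\bx)>0\}$ converge weakly in $\R^d$, so they are asymptotically tight. Therefore
$$
c_k=\lim\mu_r\{x_k>0\}=\mu\{x_k>0\}=c\,\Ex e^{U_k}.
$$
In particular $c>0$, so (a) holds.

Conversely, these equalities give $\mu_r\{x_k>t\}\to c_ke^{-t}=\mu\{x_k>t\}$ for all $k$ and $t$. Together with vague convergence, this makes the restrictions of $\mu_r$ to $\{x_k>t\}$ asymptotically tight in $\R^d$. Taking the union over $k$, the restrictions to $\{\max(\bx)>t\}$ converge weakly in $\R^d$ to that of $\mu$. By \eqref{eq:ell}, \eqref{eq:mda} holds with the stated limit, and $\bZ\in\R^d$ almost surely.
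\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:range}]
Assume \eqref{eq:range} and put $h(r)=\pr(\bar X>r)$. Then $h(r+1)/h(r)\to e^{-\alpha}$, so $r^{-1}\log h(r)\to-\alpha$. Since $\bX\ge\mathbf0$, we have $e^{-dr}\le h(r)\le de^{-r}$, and hence $1\le\alpha\le d$. Now let $\beta=1$. The inequality $(X_k-\bar X)/r\ge-\bar X/r$ gives $U_k\ge-1$. If $a\ge0$ and $\pr(U_k>a)>0$, then $\liminf\pr\{X_k>(1+a)r\}/h(r)>0$, which forces $1+a\le\alpha$. Hence $U_k\le\alpha-1$.

For the converse, the case $\alpha=\beta=1$ forces $\bU=\mathbf0$, and $\bX=E\one$ will do. In the other cases we define a function $f$, constants $w_n$ and vectors $\bW_n$, $n\ge1$, as follows.
\begin{itemize}
\item If $\alpha>1$, let $f(s)=se^{-\alpha s}$ and $w_n=(\alpha-1)(n-\sqrt n)$. Put $\bW_n=(1-n^{-1/2})n^\beta\bU$ when $-n\one\le n^\beta\bU\le(\alpha-1)n\one$, and $\bW_n=\mathbf0$ otherwise.
\item If $\alpha=1$, fix $\delta\in(\beta,1)$, and let $f(s)=e^{-s-2s^\delta}$ and $w_n=n^\delta$. Put $\bW_n=n^\beta\bU$ when $n^\beta\|\bU\|_\infty\le n^\delta$, and $\bW_n=\mathbf0$ otherwise.
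\end{itemize}
In both cases $-n\one\le\bW_n\le w_n\one$, and $n^{-\beta}\bW_n\to\bU$ almost surely. Also $f'(s)/f(s)\to-\alpha$ and $e^{ds}f(s)\to\infty$ as $s\to\infty$, and
$$
D:=\sum_{n\ge1}e^{w_n}\sup_{n\le s<n+1}e^sf(s)<\infty.
$$

Let $R$ be independent of $\bU$ with density $Cf$ on $[1,\infty)$, and put $\bX'=R\one+\bW_{\lfloor R\rfloor}\ge\mathbf0$. We have $\pr(R>r)\sim Cf(r)/\alpha$. Given $R>r$, the excess $R-r$ converges in law to $E/\alpha$, and $r^{-\beta}\bW_{\lfloor R\rfloor}-\bU\to\mathbf0$ in probability. So $\bX'$ satisfies \eqref{eq:range}.

It remains to correct the margins. The density of $X_k'$ at $x$ is
$$
C\sum_{n\ge1}\Ex\{f(x-W_{n,k});\ n\le x-W_{n,k}<n+1\}\le CDe^{-x}.
$$
For small $\epsilon>0$, the law $\text{Exp}(1)$ is therefore a mixture of the law of $X_k'$, with weight $\epsilon$, and a probability measure $\sigma_k$. Let $\xi$ be uniform on $(0,1)$, and let $X_k''$ be the quantile of $\sigma_k$ at the fractional part of $\xi+k/d$. At most one of these fractional parts exceeds $1-1/d$. So at most one component of $\bX''$ exceeds a fixed constant, and
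$$
\pr(\bar X''>r)=O(e^{-dr})=o\{\pr(R>r)\}.
$$
The mixture of $\bX'$ and $\bX''$ with weights $\epsilon$ and $1-\epsilon$ has $\text{Exp}(1)$ margins and satisfies \eqref{eq:range}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hr}]
Let $\Pi$ be the orthogonal projection onto $\one^\perp$, and put
$$
c=\exp\{-\one^T\Gamma\one/(4d^2)\},\qquad\bU\sim N\{-\Pi\Gamma\one/(2d),\,-\Pi\Gamma\Pi/2\}.
$$
Writing $\bv=\one/d+\Pi\bv$ shows that $c\,\Ex e^{\bv^T\bU}=\exp(-\bv^T\Gamma\bv/4)$ on $\Delta$. In particular, $c\,\Ex e^{U_k}=1$. The Gaussian vector $\bU+\log(c)\one$ has variogram $\Gamma$, so
$$
\mu_{c,\bU}\{\by:\by\not\le\bx\}=c\,\Ex e^{\max(\bU-\bx)}=-\log G_\Gamma(\bx).
$$
If $\bX$ is attracted to $G_\Gamma$, the proof of Proposition~\ref{prop:mda}(i) gives $\mu_r\to\mu_{c,\bU}$, and \eqref{eq:hr} follows. If \eqref{eq:hr} holds, Proposition~\ref{prop:main} identifies $(c,\bU)$ as the pair belonging to $\bX$, and Proposition~\ref{prop:mda}(ii) applies.
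\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Take $h(r)=Cr^ae^{-r/\gamma_0}$ and $A_r\bu=(\bu-r\bg/\gamma_0)/\sqrt r$. This is a normalization of rate $\alpha=1/\gamma_0$. For $\bv\in\Delta$ and $\bw=\bv-\one/d$,
$$
\{\bv^T\bX^{(r)}>r\}=\{\bar X+r^{-1/2}\bw^T\bX>x_r\},\qquad x_r=r+\sqrt r\,\bg^T\bw/\gamma_0.
$$
The expansion of $\gamma$ gives
$$
\frac{x_r}{\gamma(r^{-1/2}\bw)}=\frac r{\gamma_0}\cdot\frac{\gamma_0+r^{-1/2}\bg^T\bw}{\gamma(r^{-1/2}\bw)}=\frac r{\gamma_0}-\frac{\bw^TH\bw}{2\gamma_0^2}+o(1).
$$
By \eqref{eq:smooth}, $\pr(\bv^T\bX^{(r)}>r)/h(r)\to\exp(\alpha^2\bw^TH\bw/2)$. The vertices give admissibility, and (a) holds. Proposition~\ref{prop:main} yields the convergence in \eqref{eq:gauss}, with $c=1$ and $\Ex e^{\alpha\bw^T\bU}=\exp(\alpha^2\bw^TH\bw/2)$ for $\bw$ near $\mathbf0$ in $\one^\perp$. Hence $H$ is the covariance matrix of $\bU$, and $\bU\sim N(\mathbf0,H)$.
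\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kp}]
For $\bv\in\Delta$, diagonalization gives $\bv^T\bX\overset d=\sum_j\eta_jE_j$. Here the $E_j$ are independent $\text{Exp}(1)$ variables and $\eta_1\ge\cdots\ge\eta_d\ge0$ are the eigenvalues of $\Sigma^{1/2}\mathrm{diag}(\bv)\Sigma^{1/2}$. The choice $\bv=\mathbf e_k$ gives the margins. For $\bv=(\mathbf e_j+\mathbf e_k)/2$ we have $\eta_1=(1+|\Sigma_{jk}|)/2<1$, so $\pr(X_j>r,X_k>r)\le\pr(\bv^T\bX>r)=o(e^{-r})$.

Now let $\bv=\one/d+\bw$. As $\bw\to\mathbf0$, we have $\eta_j\to\rho_j/d$. Conditioning on $E_2,\ldots,E_d$ gives
$$
e^{x/\eta_1}\pr(\bv^T\bX>x)=\Ex\min\Big\{e^{x/\eta_1},\ \exp\Big(\sum_{j\ge2}\eta_jE_j/\eta_1\Big)\Big\}\to\prod_{j\ge2}(1-\rho_j/\rho_1)^{-1}
$$
as $x\to\infty$ and $\bw\to\mathbf0$. Dominated convergence applies because $\rho_2<\rho_1$. So \eqref{eq:smooth} holds with $a=0$ and $\gamma(\bw)=\eta_1$.

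In the basis $\bxi_1,\ldots,\bxi_d$, the matrix $\Sigma^{1/2}\mathrm{diag}(\bw)\Sigma^{1/2}$ has entries $(\rho_j\rho_k)^{1/2}\bw^T(\bxi_j\bxi_k)$. The second-order perturbation formula for the simple eigenvalue $\rho_1/d$ of $\Sigma/d$ therefore reads
$$
\gamma(\bw)=\frac{\rho_1}d+\rho_1\bw^T(\bxi_1^2-\one/d)+d\sum_{j\ge2}\frac{\rho_1\rho_j}{\rho_1-\rho_j}\{\bw^T(\bxi_1\bxi_j)\}^2+o(\|\bw\|^2).
$$
The vectors $\bxi_1^2-\one/d$ and $\bxi_1\bxi_j$, $j\ge2$, lie in $\one^\perp$, so Proposition~\ref{prop:gauss} applies.
\end{proof}

\end{document}
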